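Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of the Sure Screening Inequality for Quantile-Adaptive Variable Screening, with Corrected Scaling

**Abstract:** The quantile-adaptive screening method of Yuan, Chen, Qiu and Huang rests on an exponential inequality for a rank statistic computed on sample-quantile slices of the response. As printed, that inequality omits a normalizing factor $n+1$ and is false. We give a short, self-contained proof of the correctly scaled inequality for independent, identically distributed observations with continuous marginals and nonempty slices. On population slices the statistic is, up to normalization, a bounded U-statistic, and two binomial counts bound the number of observations that change slice. Hoeffding's inequality is the only probabilistic tool. The bound for the normalized utility does not depend on the number or balance of the slices, and its exponent is optimal. Ranking consistency and retention of the active variables follow under explicit signal conditions.

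**Keywords:** sure screening; sample quantiles; rank statistic; U-statistic; Hoeffding's inequality

## 1. Introduction

In ultra-high dimensional problems, predictors are usually screened by a marginal utility before a model is fitted. Fan and Lv (2008) introduced the sure screening property as the guarantee that this step keeps the active predictors [1]. The main task in establishing it is to bound the estimation error of the utility with an exponentially small failure probability.

Ranks make this task easier because they are bounded. Li et al. (2012) screened by Kendall's correlation and applied an exponential inequality for U-statistics [2]. For a categorical response, Cheng et al. (2017) used conditional mean ranks, and Xie et al. (2020) developed a category-adaptive utility [3,4]. A continuous response can be sliced at its sample quantiles, but the slice labels are then dependent. Mai and Zou (2015) treated this dependence for the fused Kolmogorov filter by the Dvoretzky–Kiefer–Wolfowitz inequality and a condition on the oscillation of the conditional distributions [5]. Yan and Tang (2016) imposed a similar condition for the fused mean-variance filter [6].

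Yuan et al. (2023) combined the utility of [4] with quantile slicing [7]. Their Theorem 1 (Sure Screening Property) underlies their ranking and retention results. Its proof introduces population quantities on the random slices, controls the resulting ratios, and imports two concentration lemmas from [4]. We know of no other proof for this statistic.

In this paper, we compare the two kinds of slices on the observed sample itself. This removes the intermediate population quantities and the imported lemmas, and it needs no empirical process bound. The U-statistic viewpoint comes from Hoeffding (1963) and, in screening, from Li et al. (2012) [2,8]. Counting the observations between a sample quantile and its target is also a familiar device. Our contribution is to show that these two ideas suffice.

The statement in [7] needs one correction. Its proof bounds the error of a rank correlation and then passes to a test statistic without accounting for a factor $n+1$. The printed inequality is therefore false. We prove the rank correlation bound with the exponent of [7], and the normalized bound for the test statistic with a better exponent. We also determine exactly which exponents are valid without normalization, for thresholds of sublinear polynomial order.

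Section 2 states the inequality and its optimality. Section 3 gives the consequences for the selection rules, and Section 4 concludes. Proofs are in Appendix A, where the proof of the main theorem occupies Appendix A.1.

## 2. The Screening Utility

### 2.1. The Quantile-Adaptive Rank Statistic

Let $(Y_i,X_{i1},\dots,X_{ip})$, $1\le i\le n$, be independent copies of $(Y,X_1,\dots,X_p)$. As in [7], $Y$ and each $X_j$ have continuous distribution functions. Their dependence is arbitrary.

Fix $K\ge2$ and $0=\gamma_0<\dots<\gamma_K=1$, and put

$$p_k=\gamma_k-\gamma_{k-1},\qquad r_k=\lfloor n\gamma_k\rfloor,\qquad n_k=r_k-r_{k-1}.$$

We assume throughout that every $n_k\ge1$, so that the statistics below are defined. For $0<k<K$, let $Q_k$ be a $\gamma_k$-quantile of $Y$. Its estimate from the order statistics is

$$\hat Q_k=(1-\gamma_k)Y_{(r_k)}+\gamma_kY_{(r_k+1)}.$$

Set $Q_0=\hat Q_0=-\infty$ and $Q_K=\hat Q_K=\infty$. The slices are $G_k=[Q_{k-1},Q_k)$ and $\hat G_k=[\hat Q_{k-1},\hat Q_k)$. Almost surely there are no ties, so exactly $r_k$ responses lie below $\hat Q_k$.

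The rank correlation of [7] and its estimate are

$$\tau_{jk}=\Pr(X_{1j}\le X_{2j}\mid Y_1\in G_k)-\frac12,\qquad
\hat\tau_{jk}=\frac1{(n+1)n_k}\sum_{i:\,Y_i\in\hat G_k}\sum_{l=1}^nI(X_{ij}\le X_{lj})-\frac12 .$$

The utility and the test statistic are

$$v_{jk}=12(n+1)\frac{p_k}{1-p_k}\tau_{jk}^2,\qquad
\hat v_{jk}=12(n+1)\frac{n_k}{n-n_k}\hat\tau_{jk}^2 .$$

Their normalized versions are $\omega_{jk}=v_{jk}/(n+1)$ and $\hat\omega_{jk}=\hat v_{jk}/(n+1)$. We write $\mathcal A_k$ for the set of indices $j$ such that $\Pr(Y\in G_k\mid X_1,\dots,X_p)$ depends on $X_j$.

### 2.2. Concentration Properties of the Statistic

Theorem 1 of [7] uses two conditions, whose labels we keep.

- **(C1)** $c_1/K\le p_k\le c_2/K$ for all $k$, with constants $c_1,c_2>0$.
- **(C3)** $K\le Cn^\zeta$, where $C,\zeta>0$, $\kappa\ge0$ and $\kappa+\zeta<1/2$.

They imply that every $n_k\ge1$ for large $n$. The printed conclusion is that for each $c_3>0$ there is $c_4>0$ with

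$$\Pr\Big(\max_j|\hat v_{jk}-v_{jk}|\ge c_3n^{-\kappa}\Big)\le8p\exp(-c_4n^{1-2\kappa-2\zeta}).\tag{1}$$

**Remark 1.** Inequality (1) is false. Take $p=1$, $X_1=Y$, $K=2$, $\gamma_1=1/2$ and $n$ even. Then $\tau_{11}=1/4$ and $\hat\tau_{11}=n/\{4(n+1)\}$, so almost surely

$$v_{11}-\hat v_{11}=\frac{3(2n+1)}{4(n+1)}>1 .$$

With $c_3=1$, the left side of (1) equals one, while the right side tends to zero.

The argument in Appendix A.5 of [7] concerns $\hat\tau_{jk}-\tau_{jk}$ until its final step. Thus (1) should be read either for $\tau$ or for $\omega$. The next theorem gives both readings.

**Theorem 1 (Sure Screening Property).** *In the setting of Section 2.1, fix $k$, a set $J\subset\{1,\dots,p\}$ and $t>0$. With probability at least $1-(2|J|+4)e^{-nt^2/2}$,*

$$|\hat\tau_{jk}-\tau_{jk}|<\frac{5t}{2p_k}\quad\text{and}\quad|\hat\omega_{jk}-\omega_{jk}|<30t\qquad\text{for all }j\in J.\tag{2}$$

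*In particular, for all $c_3>0$ and $\kappa\ge0$,*

$$\Pr\Big(\max_j|\hat\omega_{jk}-\omega_{jk}|\ge c_3n^{-\kappa}\Big)\le6p\exp(-c_3^2n^{1-2\kappa}/1800).\tag{3}$$

*Under (C1) and (C3), with $c_4=2c_1^2c_3^2/(25C^2)$, also*

$$\Pr\Big(\max_j|\hat\tau_{jk}-\tau_{jk}|\ge c_3n^{-\kappa}\Big)\le6p\exp(-c_4n^{1-2\kappa-2\zeta}).\tag{4}$$

Inequality (3) needs neither (C1) nor (C3). It implies the normalized form of (1), and also the variant with exponent $1-2\kappa-\zeta$ that ends the proof in [7].

The next result shows that no valid exponent is lost by the correction.

**Theorem 2 (Range of Valid Exponents).** *Let $a<1$, $b>0$ and $c_3>0$, and consider*

$$\Pr\Big(\max_j|\hat v_{jk}-v_{jk}|\ge c_3n^{a}\Big)\le8p\exp(-c_4n^b).\tag{5}$$

*(i) If $b\le2a-1$, then (5) holds throughout the setting of Section 2.1, with $c_4=c_3^2/7200$.*

*(ii) If $b>2a-1$, there is a fixed distribution with $p=1$, $K=2$ and $\gamma_1=1/2$ such that, for every $c_4>0$, (5) fails for all sufficiently large $n$ divisible by 8.*

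Ranking consistency requires a gap between the active and inactive utilities. The proof of Theorem 2 in [7] uses such a gap. We state it explicitly, on the normalized scale.

**Corollary 1 (Ranking Consistency Property).** *Suppose that*

$$\min_{k,\;j\in\mathcal A_k}\omega_{jk}-\max_{k,\;j\notin\mathcal A_k}\omega_{jk}\ge\delta>0 .$$

*Then, with probability at least $1-6pK\exp(-n\delta^2/28800)$,*

$$\min_{k,\;j\in\mathcal A_k}\hat v_{jk}-\max_{k,\;j\notin\mathcal A_k}\hat v_{jk}>(n+1)\delta/2.\tag{6}$$

*If $\delta=\delta_n$ satisfies $\log(np)=o(n\delta^2)$, the left side of (6) tends to infinity almost surely.*

When $p\ge n$, the last condition follows from $K\log p=o(n\delta^2)$, the form assumed in [7]. Theorem 1, Theorem 2 and Corollary 1 are proved in Appendices A.1–A.3.

## 3. Consequences for the False Discovery Procedures

Let $S$ be the survival function of $\chi_1^2$, and fix $\alpha\in(0,1)$. Define

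$$R_k(\rho)=\max\big\{1,\#\{j:\hat v_{jk}\ge\rho\}\big\},\qquad
\widehat{\mathrm{FDR}}_k(\rho)=\frac{pS(\rho)}{R_k(\rho)}.$$

The two rules of [7] select the sets

$$\hat{\mathcal A}_k^{\mathrm{AFD}}=\{j:S(\hat v_{jk})\le1/p\},\qquad
\hat{\mathcal A}_{k,\alpha}=\{j:\widehat{\mathrm{FDR}}_k(\hat v_{jk})\le\alpha\}.$$

The threshold associated with the second rule is $\hat\rho_k=\inf\{\rho\ge0:\widehat{\mathrm{FDR}}_k(\rho)\le\alpha\}$.

**Corollary 2 (Sufficient Screening Property).** *Suppose that $|\tau_{jk}|\ge\delta>0$ for all $j\in\mathcal A_k$, and that $3n_k\delta^2\ge2\log(2p/\alpha)$. Then*

$$\Pr\big(\mathcal A_k\subset\hat{\mathcal A}_k^{\mathrm{AFD}}\cap\hat{\mathcal A}_{k,\alpha}\big)\ge1-(2|\mathcal A_k|+4)\exp(-np_k^2\delta^2/50).\tag{7}$$

*Moreover, $\widehat{\mathrm{FDR}}_k(\hat\rho_k)=\alpha$ holds without these two assumptions.*

The proof is in Appendix A.4. Under (C1) and (C3), the choice $\delta=cn^{-\kappa}$ in (7) gives the exponent $1-2\kappa-2\zeta$ of Corollary 2 in [7]. A signal $\omega_{jk}\ge cn^{-2\kappa}$ corresponds to $\delta^2=cn^{-2\kappa}(1-p_k)/(12p_k)$. Since $p_k(1-p_k)\ge c_1/(2K)$, it gives the exponent $1-2\kappa-\zeta$ of Theorem 4 there.

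**Remark 2.** The hypotheses differ from those printed in [7] in two ways. First, Condition (C2) there bounds the active utilities below only by some $\rho_0=O(p^{-2})$, although the proof uses a signal of polynomial order in $n$. We state the signal and dimension requirements explicitly. Second, [7] restricts the infimum defining $\hat\rho_k$ to $[0,\rho_0]$. Since $\widehat{\mathrm{FDR}}_k\ge S$, that interval contains no admissible threshold for large $p$, so we omit the restriction.

## 4. Conclusions

For continuous data, the correctly scaled sure screening theorem of [7] follows from one counting inequality and Hoeffding's inequality. The argument gives explicit constants and an optimal exponent for the normalized utility, whatever the number of nonempty slices. We have not addressed the null approximations of [7] or its Theorem 3 on the number of false discoveries. The identity in Corollary 2, like the limit in Theorem 4 of [7], concerns the estimated false discovery rate and does not establish control of the true rate.

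## Appendix A. Proofs

### Appendix A.1. Proof of Theorem 1

We use Hoeffding's inequality [8] in the following form. Let $U$ be a U-statistic of order $m\in\{1,2\}$ in $n\ge2$ independent, identically distributed observations. If its kernel takes values in an interval of length one, then

$$\Pr(|U-\mathbb EU|\ge t)\le2e^{-2\lfloor n/m\rfloor t^2}\le2e^{-nt^2/2}.\tag{A1}$$

For completeness, we recall why. The cumulant generating function of a centered kernel value is at most $\lambda^2/8$, because its second derivative is the variance of a law on an interval of length one. Also, $U$ is an average, over permutations of the sample, of means of $g=\lfloor n/m\rfloor$ independent kernel values. Jensen's inequality gives $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2/(8g)}$, and Markov's inequality with $\lambda=\pm4gt$ gives (A1).

**Proof.** Fix $j\in J$ and drop the subscripts $jk$. Put $q=p_k$ and $\hat q=n_k/n$, so that $|\hat q-q|\le1/n$. We compare $\hat\theta=2\hat q\hat\tau$ with $\theta=2q\tau$.

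*Step 1: Write the statistic as a sum of signs.* Let $s_{il}=\operatorname{sgn}(X_{lj}-X_{ij})$. For $A\subset\{1,\dots,n\}$, define

$$T(A)=\frac1{n(n-1)}\sum_{i\in A}\sum_{l=1}^ns_{il}=\frac1{n(n-1)}\sum_{i\in A}\sum_{l\notin A}s_{il}.\tag{A2}$$

The two forms agree because $s_{il}=-s_{li}$. Let $B=\{i:Y_i\in G_k\}$ and $\hat B=\{i:Y_i\in\hat G_k\}$. Then $T(B)$ is a U-statistic with kernel

$$\tfrac12\{I(Y_i\in G_k)-I(Y_l\in G_k)\}s_{il}\in[-\tfrac12,\tfrac12].$$

Since $\mathbb E(s_{12}\mid Y_1\in G_k)=2\tau$ and $\sum_ls_{il}=2\sum_lI(X_{ij}\le X_{lj})-(n+1)$,

$$\theta=\mathbb ET(B),\qquad\hat\theta=\frac{n-1}{n+1}T(\hat B).\tag{A3}$$

Counting the terms in the second form of (A2) now gives

$$|\theta|\le w:=q(1-q),\qquad|\hat\theta|\le\hat w:=\hat q(1-\hat q).\tag{A4}$$

*Step 2: Count the observations that change slice.* For $h\in\{k-1,k\}$, let $N_h=\#\{i:Y_i<Q_h\}$, which is binomial with parameters $n$ and $\gamma_h$. The sets $\{i:Y_i<Q_h\}$ and $\{i:Y_i<\hat Q_h\}$ are nested, so they differ in exactly $|N_h-r_h|$ indices. Hence $B$ and $\hat B$ differ in at most $|N_{k-1}-r_{k-1}|+|N_k-r_k|$ indices.

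By the first form of (A2), adding or removing one index changes $T$ by at most $1/n$. By (A3) and $|\theta|\le1/4$, we also have $|\hat\theta-\theta|\le|T(\hat B)-\theta|+1/n$. Using $|r_h-n\gamma_h|\le1$, we obtain

$$|\hat\theta-\theta|\le|T(B)-\mathbb ET(B)|+\Big|\frac{N_{k-1}}n-\gamma_{k-1}\Big|+\Big|\frac{N_k}n-\gamma_k\Big|+\frac3n.\tag{A5}$$

Inequality (A1) applies to each of the three random terms, and the last two do not depend on $j$. We may assume $nt^2>2$, since the claim is trivial otherwise. Then $t>2/n$. Thus, outside an event of probability at most $(2|J|+4)e^{-nt^2/2}$, every $j\in J$ satisfies

$$|\hat\theta-\theta|+1/n<3t+4/n<5t.$$

*Step 3: Return to $\tau$ and $\omega$.* By (A4), $|2\hat\tau|\le1$, so

$$2q|\hat\tau-\tau|=|\hat\theta-\theta-2\hat\tau(\hat q-q)|<5t.$$

Also by (A4), $x=\theta/w$ and $\hat x=\hat\theta/\hat w$ lie in $[-1,1]$. Since $\omega=3wx^2$, $\hat\omega=3\hat w\hat x^2$ and $|\hat w-w|\le1/n$,

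$$|\hat\omega-\omega|=3\big|(\hat x+x)(\hat\theta-\theta)-x\hat x(\hat w-w)\big|\le6|\hat\theta-\theta|+3/n<30t.$$

This proves (2). Now take $J=\{1,\dots,p\}$ and note that $2p+4\le6p$. The choice $t=c_3n^{-\kappa}/30$ gives (3). The choice $t=2c_3p_kn^{-\kappa}/5$, with $p_k\ge c_1n^{-\zeta}/C$, gives (4). $\square$

### Appendix A.2. Proof of Theorem 2

**Proof.** For (i), apply (2) with $t=c_3n^{a-1}/60$, for which $30(n+1)t\le c_3n^a$.

For (ii), let $Y$ be uniform on $(0,1)$, let $X_1=Y+I(Y<1/8)$, and take $k=1$. Put $M=\#\{i:Y_i<1/8\}$. If $Y_i<Y_l$ and $Y_l\ge1/8$, then $s_{il}=-1$ when $Y_i<1/8$, and $s_{il}=1$ otherwise. By (A2) and (A3),

$$\tau=\frac18,\qquad\hat\tau=\frac{n/4-M}{n+1}\quad\text{whenever }M\le n/2 .$$

Let $d=\lceil c_3n^a\rceil$, which is less than $n/8$ for large $n$. On the event $M=n/8-d$,

$$\hat v-v=12(n+1)(\hat\tau+\tau)(\hat\tau-\tau)\ge3(d-1/8)\ge c_3n^a .$$

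Put $u=1/8-d/n$. The integer $nu$ is a mode of the binomial law with parameters $n$ and $u$, so it has mass at least $1/(n+1)$ under that law. Changing the parameter to $1/8$ and using $\log y\le y-1$, we get

$$\Pr(M=nu)\ge\frac1{n+1}\exp\Big\{-nu\log\frac u{1/8}-n(1-u)\log\frac{1-u}{7/8}\Big\}\ge\frac1{n+1}\exp\Big(-\frac{64d^2}{7n}\Big).$$

Hence (5) would imply

$$c_4n^b\le\log\{8(n+1)\}+\frac{64d^2}{7n}=O(\log n+n^{2a-1}).$$

This fails for large $n$ when $b>\max\{0,2a-1\}$. $\square$

### Appendix A.3. Proof of Corollary 1

**Proof.** Apply (2) with $t=\delta/120$ to each of the $K$ slices. With the stated probability, all errors $|\hat\omega_{jk}-\omega_{jk}|$ are below $\delta/4$, which gives (6).

Suppose that $\log(np)=o(n\delta^2)$. Since $K\le n$, the failure probability is eventually at most $n^{-2}$. By the Borel–Cantelli lemma, (6) holds for all large $n$ almost surely. Finally, $n\delta^2\to\infty$ implies $n\delta\to\infty$. $\square$

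### Appendix A.4. Proof of Corollary 2

**Proof.** Apply (2) with $J=\mathcal A_k$ and $t=p_k\delta/5$. With the probability in (7), each $j\in\mathcal A_k$ has $|\hat\tau_{jk}|>\delta/2$, and hence

$$\hat v_{jk}\ge12n_k\hat\tau_{jk}^2>3n_k\delta^2\ge2\log(2p/\alpha).$$

The Gaussian tail bound $S(\rho)\le2e^{-\rho/2}$ gives $pS(\hat v_{jk})\le\alpha$. Thus $j$ belongs to both selected sets.

For the identity, the set defining $\hat\rho_k$ is nonempty because $S(\rho)\to0$. Since $S$ is continuous and $R_k$ is nonincreasing, approaching the infimum from within that set gives $\widehat{\mathrm{FDR}}_k(\hat\rho_k)\le\alpha$. In particular $\hat\rho_k>0$, because $\widehat{\mathrm{FDR}}_k(0)=1$. The function $\widehat{\mathrm{FDR}}_k$ is left-continuous and exceeds $\alpha$ on $[0,\hat\rho_k)$, which gives the reverse inequality. This is a standard argument for thresholds of Benjamini–Hochberg type; compare [9,10]. $\square$
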